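\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\mA}{\mathbf{A}} \newcommand{\mD}{\mathbf{D}} \newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}} \newcommand{\mH}{\mathbf{H}} \newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}} \newcommand{\mP}{\mathbf{P}} \newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}} \newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}} \newcommand{\vm}{\mathbf{m}} \newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}} \newcommand{\vr}{\mathbf{r}} \newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}} \newcommand{\vx}{\mathbf{x}} \newcommand{\vy}{\mathbf{y}}
\newcommand{\setT}{\mathcal{T}} \newcommand{\setN}{\mathcal{N}} \newcommand{\setE}{\mathcal{E}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}[1]{\mathbb{P}\left[#1\right]}
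\newcommand{\herm}{{\mathsf H}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof that the MotionTTT Loss\\[4pt] Is Minimized at the True Motion}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Motion during a magnetic resonance imaging (MRI) scan degrades the image unless it is estimated and corrected. The MotionTTT method of Klug, Wang, Ruschke, and Heckel estimates motion by minimizing a data-consistency loss. It is supported by a theorem which says that, in a random subspace model, the true motion has a smaller loss than incorrect candidates. This paper gives a short, self-contained proof of that theorem. The idea is to factor the difference of the two losses instead of bounding each of them. Correctly aligned shots then cancel, and a single concentration bound for a single shot finishes the proof. The argument also gives a stronger result: for a $d$-dimensional subspace of $\mathbb{R}^n$ and $b$ shots, on the order of $d+\log(bn)$ samples per shot make the true motion the unique global minimizer, for all nonzero signals in the subspace at once.
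\end{abstract}

\section{Introduction}

An MRI scanner collects the Fourier coefficients of an object in a sequence of shots. If the object moves between shots, the shots no longer fit together, and the motion has to be inferred along with the image.

Klug, Wang, Ruschke, and Heckel~\cite{KWRH24} address this problem with MotionTTT. The method undoes a candidate motion, applies a network trained on motion-free data, and scores the candidate by how well the output explains the measurements. Their Theorem~1 analyzes this loss for a linear network and a signal in a random subspace that undergoes circular shifts.

The original proof bounds the loss at the true shifts from above and the loss at all other shifts from below. It combines singular value estimates, the Hanson--Wright inequality, separate tail bounds for the diagonal and off-diagonal entries of a correlation matrix, and a union bound over all $n^b$ candidates.

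Here we work directly with the difference of the two losses. It is a quadratic form in a product of three matrices, each of which is close to a positive multiple of the identity. This leads to two contributions:
\begin{itemize}
\item We prove Theorem~1 of~\cite{KWRH24} at full strength from one identity and one tail bound. The tail bound is derived from scratch, with Markov's inequality and a net of the sphere.
\item With no additional work, the proof covers all signals and all candidates, and determines the gap in the loss up to a constant factor. It needs on the order of $d+\log(bn)$ samples per shot, whereas the original condition requires at least on the order of $\sqrt{n(b+d)}\log n$.
\end{itemize}

\section{Related work}

The model, the loss, and Theorem~\ref{th:original} below are due to~\cite{KWRH24}, and Appendix~B of the arXiv version of that paper is the only earlier proof that we know of. The correlation matrix that we call $\mZ$ and its decomposition into shots already appear there, as does the device of splitting a dependent sum into two sums of independent terms. We use none of the estimates from that proof.

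The closest earlier idea comes from compressive matched filtering. Eftekhari, Romberg, and Wakin~\cite{ERW13} estimate one delay of a known template from random frequency samples. They use that a shift does not change the energy of the samples, so that least squares amounts to maximizing a correlation, and they show that this correlation concentrates uniformly over the shifts. Equations~\eqref{eq:tail} and~\eqref{eq:expand} below are matrix analogues of those two steps. Mantzel and Romberg~\cite{MR15} match a signal to a parameterized family of subspaces from Gaussian measurements, and control the objective up to a uniform additive error. Our factorization instead gives an error proportional to the number of incorrect shifts, which is what detects one incorrect shift among many.

The technique behind our tail bound is standard. It combines the moment generating function proof of Bernstein's inequality with a net argument, see Vershynin~\cite[Sections~2.8 and~4.4]{Ver18}. Baraniuk et al.~\cite{BDDW08} prove the restricted isometry property by the same combination of concentration and nets.

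\section{Problem statement: shifted measurements of a subspace signal}
\label{sec:model}

We work in the model of~\cite[Section~5]{KWRH24}. Let $n\geq 2$ and $b,d\geq 1$ be integers, and let $0<k\leq n$. Shifts and frequencies are elements of $\Zn=\{0,\ldots,n-1\}$, with arithmetic modulo $n$. We write $\omega=e^{i2\pi/n}$, $(\cdot)^\herm$ for the conjugate transpose, and $\|\cdot\|$ for the operator norm.

\paragraph{Signal and measurements.}
The signal is $\vx=\mU\vc$ with $\vc\in\mathbb{R}^d$, where $\mU\in\mathbb{R}^{n\times d}$ has iid zero-mean Gaussian entries with standard deviation $1/\sqrt{n}$. For each shot $\ell=1,\ldots,b$, the set $\setT_\ell\subseteq\Zn$ contains each frequency independently with probability $k/n$, and is independent of $\mU$. Let $\mF_{\setT_\ell}$ consist of the corresponding rows of the unitary Fourier matrix $\mF$, and let $\mD_{s,\setT_\ell}=\operatorname{diag}(\omega^{sj})_{j\in\setT_\ell}$, which represents a circular shift by $s$.

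Let $\mF_\setT$ be the matrices $\mF_{\setT_\ell}$ stacked on top of each other. For $\vm\in\Zn^b$, let $\mD_\vm$ be block diagonal with blocks $\mD_{m_\ell,\setT_\ell}$. A frequency that is measured in several shots thus contributes one row for each of them, as in the proof in~\cite{KWRH24}. For the unknown true shifts $\vm^\ast\in\Zn^b$, the measurement is $\vy=\mD_{\vm^\ast}\mF_\setT\vx$.

\paragraph{Network and loss.}
The network is $f(\vx)=\frac{n}{bk}\mU\mU^T\vx$, and the loss of a candidate $\vm\in\Zn^b$ is
\begin{align}
L(\vm)=\left\|\mD_\vm\mF_\setT f\big(\mF_\setT^\herm\mD_\vm^\herm\vy\big)-\vy\right\|_2^2 .
\end{align}
We denote the number of incorrect shifts by $a(\vm)=|\{\ell : m_\ell\neq m_\ell^\ast\}|$.

\section{Theory for the MotionTTT loss}

The result to be proved is the following. Its original statement holds ``with high probability'', and we make that probability explicit.

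\begin{theorem}[{\cite[Theorem~1]{KWRH24}}]
\label{th:original}
There is a numerical constant $C$ with the following property. In the model of Section~\ref{sec:model}, let $\vc$ have iid standard Gaussian entries. With probability at least $1-n^{-(b+d)}$, every $\vm\in\Zn^b\setminus\{\vm^\ast\}$ for which
\begin{align}
\label{eq:condition}
\left(1-a(\vm)/b\right)^2
> C\,\frac{b^2\log(n)^2(b+d)}{n}\,\frac{n^2}{k^2b^2}+C\sqrt{\frac{d}{bk}}
\end{align}
satisfies $L(\vm)>L(\vm^\ast)$.
\end{theorem}

We obtain it from a two-sided estimate of the gap between the losses.

\begin{theorem}
\label{th:gap}
Let $\gamma=10^{-5}$. In the model of Section~\ref{sec:model}, with probability at least $1-bn\,e^{10d-\gamma k}$, the following holds for all $\vc\in\mathbb{R}^d$ and all $\vm,\vm^\ast\in\Zn^b$:
\begin{align}
\label{eq:gap}
\frac12\Delta\leq L(\vm)-L(\vm^\ast)\leq\frac32\Delta,
\qquad\text{where}\quad
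\Delta=\frac{k}{n}\,a(\vm)\left(2-\frac{a(\vm)}{b}\right)\|\vc\|_2^2 .
\end{align}
\end{theorem}

In particular, if $\gamma k\geq 10d+\log(bn/\eta)$, then with probability at least $1-\eta$ the true shifts are the unique global minimizer of the loss for every $\vc\neq\mathbf{0}$. This includes the comparison with candidates whose shifts are all incorrect, which condition~\eqref{eq:condition} leaves out. Theorem~\ref{th:gap} is proved in Appendix~\ref{sec:proofgap}, and Appendix~\ref{sec:prooforiginal} checks that it contains Theorem~\ref{th:original}.

\paragraph{The meaning of $a(\vm)$.}
In the statement in~\cite{KWRH24}, $a(\vm)$ counts the incorrect shifts. The proof there centers the correlation matrix at $(a/b)\mI$, which is its mean if $a$ counts the correct shifts. Our proof covers both readings of condition~\eqref{eq:condition}, since it only uses that the left-hand side is at most one.

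\section{Limitations and future work}

We have not optimized the constants, and they are too large to cover the numerical example in~\cite{KWRH24}. Like the original theorem, our result concerns a linear network, integer shifts, and noiseless measurements. It identifies the global minimizer, but does not show that a gradient method finds it. Such a guarantee for continuous shifts would be a natural next step.

\appendix

\section{Proof of Theorem~\ref{th:gap}}
\label{sec:proofgap}

For a shot $\ell$ and a shift $s\in\Zn$, define the $d\times d$ matrix
\begin{align*}
\mG_\ell(s)=\frac{n}{k}\,\mU^T\mF_{\setT_\ell}^\herm\mD_{s,\setT_\ell}\mF_{\setT_\ell}\mU .
\end{align*}
Set $\epsilon=1/12$. The only probabilistic estimate that we need, proved in Appendix~\ref{sec:tail}, is
\begin{align}
\label{eq:tail}
\PR{\left\|\mG_\ell(s)-1_{\{s=0\}}\mI\right\|>\epsilon}\leq 2\cdot 9^{4d}\,e^{-\epsilon^2k/512}.
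\end{align}
Since $2\cdot9^{4d}\leq e^{10d}$ and $\epsilon^2/512\geq\gamma$, a union bound over the $bn$ pairs $(\ell,s)$ shows that the event
\begin{align*}
\setE=\left\{\left\|\mG_\ell(s)-1_{\{s=0\}}\mI\right\|\leq\epsilon\ \text{ for all }\ell\text{ and }s\right\}
\end{align*}
has probability at least $1-bn\,e^{10d-\gamma k}$. We show that~\eqref{eq:gap} holds on $\setE$. Fix $\vc$, $\vm$, and $\vm^\ast$. We may assume that $a=a(\vm)\geq1$, as otherwise all terms in~\eqref{eq:gap} vanish. Write $\alpha=a/b$ and $s_\ell=m_\ell^\ast-m_\ell$.

\paragraph{Factoring the difference of the losses.}
With $\mA_\vm=\sqrt{n/(bk)}\,\mD_\vm\mF_\setT\mU$, we have $\vy=\sqrt{bk/n}\,\mA_{\vm^\ast}\vc$ and $L(\vm)=\|\mA_\vm\mA_\vm^\herm\vy-\vy\|_2^2$. Let
\begin{align*}
\mG=\mA_\vm^\herm\mA_\vm=\frac1b\sum_{\ell=1}^b\mG_\ell(0),
\qquad
\mZ=\mA_\vm^\herm\mA_{\vm^\ast}=\frac1b\sum_{\ell=1}^b\mG_\ell(s_\ell),
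\qquad
\mH=2\mI-\mG .
\end{align*}
The matrices $\mG$ and $\mH$ are Hermitian and do not depend on $\vm$. Expanding the square gives
\begin{align}
\label{eq:expand}
L(\vm)=\|\vy\|_2^2-2\|\mA_\vm^\herm\vy\|_2^2+\|\mA_\vm\mA_\vm^\herm\vy\|_2^2
=\|\vy\|_2^2-\frac{bk}{n}(\mZ\vc)^\herm\mH(\mZ\vc).
\end{align}
The same formula with $\mG$ in place of $\mZ$ gives $L(\vm^\ast)$. Since $\mH$ is Hermitian, we have $\vp^\herm\mH\vp-\vq^\herm\mH\vq=\re\,(\vp-\vq)^\herm\mH(\vp+\vq)$ for all vectors $\vp,\vq$. Therefore
\begin{align}
\label{eq:factor}
L(\vm)-L(\vm^\ast)=\frac{bk}{n}\,\alpha(2-\alpha)\,\re\left(\vc^T\mP^\herm\mH\mQ\,\vc\right),
\qquad
\mP=\frac{\mG-\mZ}{\alpha},\quad \mQ=\frac{\mG+\mZ}{2-\alpha}.
\end{align}

\paragraph{Each factor is close to the identity.}
The shots with a correct shift cancel in $\mG-\mZ$, so
\begin{align*}
\mP=\frac1a\sum_{\ell:\,s_\ell\neq0}\big(\mG_\ell(0)-\mG_\ell(s_\ell)\big).
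\end{align*}
On $\setE$, this is an average of matrices within distance $2\epsilon$ of $\mI$, and thus $\|\mP-\mI\|\leq2\epsilon$. Averaging also gives $\|\mG-\mI\|\leq\epsilon$ and $\|\mZ-(1-\alpha)\mI\|\leq\epsilon$. Hence $\|\mH-\mI\|\leq\epsilon$ and, as $2-\alpha\geq1$, also $\|\mQ-\mI\|\leq2\epsilon$. Writing each factor as $\mI$ plus its error and multiplying out, we get
\begin{align*}
\left\|\mP^\herm\mH\mQ-\mI\right\|\leq(1+2\epsilon)^2(1+\epsilon)-1=\frac{205}{432}<\frac12 .
\end{align*}
The real part in~\eqref{eq:factor} therefore lies between $\frac12\|\vc\|_2^2$ and $\frac32\|\vc\|_2^2$, which is~\eqref{eq:gap}. Only inequality~\eqref{eq:tail} is left to verify.

\subsection{Concentration for a single shot, proof of inequality~\eqref{eq:tail}}
\label{sec:tail}

Let $\delta_j$ be the indicator of $j\in\setT_\ell$, and let $\vr_j$ be the $j$-th row of $\sqrt{n}\,\mF\mU$. The rows of $\mF$ have unit norm, so $\EX\,\vr_j^\herm\vr_j=\mI$, and
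\begin{align*}
\mG_\ell(s)=\frac1k\sum_{j=0}^{n-1}\delta_j\,\omega^{sj}\,\vr_j^\herm\vr_j,
\qquad
\EX\,\mG_\ell(s)=\frac1n\sum_{j=0}^{n-1}\omega^{sj}\,\mI=1_{\{s=0\}}\mI .
\end{align*}
Thus we have to bound the norm of $\mM=\mG_\ell(s)-\EX\,\mG_\ell(s)$. For fixed unit vectors $\vu,\vv\in\mathbb{C}^d$,
\begin{align}
\label{eq:sum}
\re\,\vu^\herm\mM\vv=\frac4k\sum_{j=0}^{n-1}(X_j-\EX X_j),
\qquad
X_j=\frac{\delta_j}{4}\re\left(\omega^{sj}\,\overline{(\vr_j\vu)}\,(\vr_j\vv)\right).
\end{align}

\paragraph{Bounding one term.}
We have $|X_j|\leq\delta_jW_j/4$, where $W_j=(|\vr_j\vu|^2+|\vr_j\vv|^2)/2$ is independent of $\delta_j$. The variable $W_j$ has mean one and is a sum of four squares of zero-mean real Gaussians. It is therefore a convex combination of squares of (possibly dependent) standard Gaussians. By convexity, $\EX e^{W_j/4}\leq\EX e^{g^2/4}=\sqrt2$, where $g$ is a standard Gaussian. It follows that
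\begin{align*}
\EX\big[e^{|X_j|}-1\big]\leq\frac kn\big(\sqrt2-1\big)\leq\frac{k}{2n}.
\end{align*}
For $t\in[0,1]$ and real $x$, the exponential series gives $e^{tx}\leq1+tx+t^2(e^{|x|}-1)$. Consequently,
\begin{align}
\label{eq:mgf}
\EX e^{t(X_j-\EX X_j)}\leq e^{-t\EX X_j}\left(1+t\,\EX X_j+\frac{t^2k}{2n}\right)\leq e^{t^2k/(2n)} .
\end{align}

\paragraph{Bounding the sum.}
Because $\mU$ is real, $\vr_{-j}=\overline{\vr_j}$, so the terms in~\eqref{eq:sum} are not all independent. Let $J$ be either of the halves $\{0\leq j\leq n/2\}$ and $\{n/2<j<n\}$. Distinct $j,j'\in J$ satisfy $j'\neq\pm j$ modulo $n$, so the real and imaginary parts of row $j$ of $\mF$ are orthogonal to those of row $j'$. Since $\mU$ has iid Gaussian entries, the vectors $\vr_j$, $j\in J$, are independent, and hence so are the $X_j$, $j\in J$. By Markov's inequality and~\eqref{eq:mgf},
\begin{align*}
\PR{\sum_{j\in J}(X_j-\EX X_j)>tk}\leq e^{-t^2k}\,e^{|J|t^2k/(2n)}\leq e^{-t^2k/2}.
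\end{align*}
Applying this to both halves of the sum~\eqref{eq:sum} with $t=\epsilon/16$ yields
\begin{align}
\label{eq:pair}
\PR{\re\,\vu^\herm\mM\vv>\epsilon/2}\leq2e^{-\epsilon^2k/512}.
\end{align}

\paragraph{Passing to the operator norm.}
Let $\setN$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb{C}^d=\mathbb{R}^{2d}$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\setN|\leq9^{2d}$. Choose unit vectors with $\vu_0^\herm\mM\vv_0=\|\mM\|$. By maximality, each of them is within distance $1/4$ of a point of $\setN$, and replacing both by those points changes $\vu_0^\herm\mM\vv_0$ by at most $\|\mM\|/2$. Hence
\begin{align*}
\|\mM\|\leq2\max_{\vu,\vv\in\setN}\re\,\vu^\herm\mM\vv .
\end{align*}
Summing~\eqref{eq:pair} over the at most $9^{4d}$ pairs proves~\eqref{eq:tail}, and with it Theorem~\ref{th:gap}. \qed

\section{Proof of Theorem~\ref{th:original}}
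\label{sec:prooforiginal}

Take $C=24/\gamma$. Condition~\eqref{eq:condition} is deterministic, and if no candidate satisfies it there is nothing to prove. Otherwise, since its left-hand side is at most one and $k\leq n$, we have $k>C(b+d)\log(n)^2$. With $\log n>2/3$ and $bn\leq n^b$, this gives
\begin{align*}
\gamma k>16(b+d)\log n
\qquad\text{and}\qquad
\log(bn)+10d\leq15(b+d)\log n .
\end{align*}
The failure probability in Theorem~\ref{th:gap} is thus at most $n^{-(b+d)}$. Since $\vc\neq\mathbf{0}$ almost surely, the lower bound in~\eqref{eq:gap} gives $L(\vm)>L(\vm^\ast)$ for all $\vm\neq\vm^\ast$ simultaneously. \qed

\end{document}
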